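# The Optimal Constant in the O(1/K) Rate of Distributed Proximal Splitting under Arbitrary I.I.D. Sampling, up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The splitting method S-D-RSM of Wang, Cai and Chen has error $O(1/K)$ after $K$ rounds of random user participation. We ask how far any algorithm can improve this bound for a given sampling law. We assume that the users hold convex Lipschitz functions, the server holds a closed convex function, and a minimizer has norm at most $R$. Access is by proximal oracles, the active sets are i.i.d. with a known law, and the dimension is unrestricted.

Let $e_k$ be the optimal error for linearly estimating a sum of bounded user vectors from $k$ rounds. We prove that the minimax error lies between constant multiples of $\frac RK\max_{k<K}(k+1)e_k$ and $\frac RK\sum_{k<K}e_k$. These differ by a factor $O(\log(2/p_{\min}))$, where $p_{\min}$ is the smallest participation probability. The lower bound covers randomized algorithms and the in-expectation criterion used for S-D-RSM.

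The constant of S-D-RSM is therefore optimal, up to this factor, among bounds that use only marginal probabilities. For a particular law it can be far from optimal. On a grid of users, activating a random row or column is as good as full participation up to a logarithm, while activating only rows is polynomially worse.

## 1 Introduction

We consider the distributed convex problem

$$\min_{x\in\mathbb R^n}\Big\{\Phi(x):=\sum_{i=1}^m f_i(x)\Big\},\qquad m\ge2. \tag{1}$$

Node $m$ is a server and the other $N=m-1$ nodes are users. In round $k$ only a random set $S_k$ of users is available, and $\mathbb P(i\in S_k)=p_i>0$.

Wang, Cai and Chen (2025) prove an ergodic $O(1/K)$ rate for their stochastic distributed regularized splitting method (S-D-RSM). The leading term of their objective bound is $a_0/(2\gamma K)$, where

$$a_0=\sum_{i=1}^N\frac1{p_i}\Big(\alpha_i\|y_i^0-x^\star\|^2+\frac1{\lambda_i}\|z_i^0-z_i^\star\|^2\Big),\qquad z_i^\star\in x^\star-\gamma\,\partial f_i(x^\star).$$

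Suppose that user $i$ has a $G_i$-Lipschitz function and $\|x^\star\|\le R$. With a zero start, $\gamma=R/\min_iG_i$ and $\alpha_i=\lambda_i=\gamma G_i/R$, this term is at most

$$\frac{5R}{2K}\sum_{i=1}^N\frac{G_i}{p_i}. \tag{2}$$

This bound ignores which users appear together. We determine, up to a logarithm, the best constant that can replace it for each joint law.

S-D-RSM also handles smooth terms $g_i$ by gradient steps. We take $g_i=0$ throughout. Our lower bound applies to any larger problem class, but our upper bound does not treat gradient steps.

### 1.1 Related Works

**Splitting Methods with Arbitrary Sampling.** Combettes and Pesquet (2015) proved convergence under general random activation. Rates are known for the stochastic primal–dual hybrid gradient method, SPDHG (Chambolle et al. 2018; Alacaoglu, Fercoq and Cevher 2022), and for multi-proximal methods (Condat, Gasanov and Richtárik 2025). The step-size condition of SPDHG depends on the law only through the probabilities $\mathbb P(i,j\in S_k)$.

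**Lower Bounds for Special Samplings.** The closest earlier results treat two extremes. Arjevani and Shamir (2015) give an $\Omega(1/K)$ bound under full participation. Woodworth and Srebro (2016) show that an additional factor $\sqrt m$ is necessary with one oracle call per step. Fan, Fang and Friedlander (2022) give a lower bound for smooth strongly convex problems under uniform sampling. We know of no earlier lower bound for (1) that adapts to a general law.

**Estimation from Randomly Collected Data.** Chen, Valiant and Valiant (2020) study the estimation of a mean of worst-case data from a sample with known law, using semidefinite programming. Our $e_k$ is a weighted vector version of their quantity.

| Result | Sampling | Bound | Coefficient of $R/K$ |
|---|---|---|---|
| Arjevani and Shamir | full | lower | $\sum_iG_i$ (equal $G_i$) |
| Woodworth and Srebro | one call per step | lower | $\sqrt m\sum_iG_i$ (equal $G_i$, large $K$) |
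| SPDHG | arbitrary | upper | depends on pairwise probabilities |
| S-D-RSM | arbitrary | upper | $\sum_iG_i/p_i$ |
| **Theorem 1** | **any i.i.d. law** | **lower** | $\max_{k<K}(k+1)e_k$ |
| **Theorem 2** | **any known i.i.d. law** | **upper** | $\sum_{k<K}e_k$ |

*Table 1: Bounds for (1), with absolute constants omitted.*

**Contributions.** Under Assumptions 1–2 below, and in unrestricted dimension, we prove the following.

- **A lower bound for every law.** The hard instance is a chain, as in the lower bounds above, but its layers are tensor powers of one space. Progress along it is governed by an exact renewal identity.
- **An algorithm that matches it up to $O(\log(2/p_{\min}))$.** It uses the law, and each active user evaluates at most $4\log_2K$ proximal mappings per round.
- **Consequences for S-D-RSM.** Among bounds based on marginals, (2) can be improved by at most this logarithm. However, two laws with equal marginal and pairwise probabilities can have minimax errors differing by a factor of order $\sqrt m$.

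## 2 Notations

We write $\Gamma_0(\mathbb R^n)$ for the proper closed convex functions, $f^*$ for the conjugate of $f$, and $P_C$ for the projection onto $C$. The symbol $\asymp$ means equality up to absolute constants. Set
$$G=\sum_{i=1}^NG_i,\qquad p_{\min}=\min_ip_i,\qquad U_k=S_1\cup\dots\cup S_k,\qquad U_0=\emptyset.$$
For $w\in\mathbb R^N$, $\nu\in\mathbb R_+^N$ and a tuple of vectors $\delta=(\delta_i)_{i\le N}$, let
$$w\cdot\delta=\sum_iw_i\delta_i,\qquad \|\delta\|_\nu^2=\sum_i\nu_i\|\delta_i\|^2.$$
The all-ones vector is $\mathbf 1$, and $0/0=0$.

## 3 Problem Reformulations and the Proposed Algorithm

**Assumption 1.** For $i\le N$, $f_i$ is convex and $G_i$-Lipschitz on $\mathbb R^n$, with $G_i>0$. Moreover $f_m\in\Gamma_0(\mathbb R^n)$, and $\Phi$ attains its minimum $\Phi^\star$ at a point $x^\star$ with $\|x^\star\|\le R$, where $R>0$.

**Assumption 2.** The sets $S_1,S_2,\ldots\subseteq[N]$ are i.i.d. and $p_{\min}>0$. Correlations within a round are arbitrary.

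**Definition 1.** A *call* to node $i$ at $(x,\gamma)$ returns $f_i(x)$, $\operatorname{prox}_{\gamma f_i}(x)$, and the least-norm subgradient at $x$ if one exists.

A *$K$-round algorithm* is a randomized procedure that knows the sampling law, $R$ and the $G_i$. In round $k$ it first calls users in $S_k$ and then calls the server. It may also call the server before round 1. Each call may depend arbitrarily on all earlier answers. The total number of calls is at most $Q$, which may be any number independent of $n$.

The *minimax error* $\mathcal E_K$ is the infimum over these algorithms of the supremum of $\mathbb E\Phi(\hat x)-\Phi^\star$ over all dimensions and all instances satisfying Assumption 1. Here $\hat x$ is the output.

### 3.1 Problem Reformulation I

Suppose that user $i$ holds a vector $\delta_i$ of norm at most $G_i$, and we want to estimate $\mathbf 1\cdot\delta$ after $k$ rounds. A *linear rule* assigns to every $U\subseteq[N]$ a vector $w(U)\in\mathbb R^N$ supported on $U$. Define

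$$e_k^2=\min_{w(\cdot),\ \nu\ge0}\Big\{\sum_i\nu_iG_i^2:\ \mathbb E\,(w(U_k)-\mathbf 1)(w(U_k)-\mathbf 1)^\top\preceq\operatorname{diag}\nu\Big\},\qquad \kappa_K=\max_{0\le k<K}(k+1)e_k. \tag{3}$$

Applying the constraint to each coordinate of $\delta$ gives

$$\mathbb E\|(w(U_k)-\mathbf 1)\cdot\delta\|^2\le\|\delta\|_\nu^2\quad\text{for every fixed }\delta. \tag{4}$$

### 3.2 Problem Reformulation II

The algorithm uses (3), while the lower bound uses its dual.

**Lemma 1 (Reformulation II).** The minimum in (3) is attained, and
$$e_k^2=\max_{\varphi_i\in\mathbb R^N,\ \|\varphi_i\|\le G_i}\ \mathbb E\operatorname{dist}^2\Big(\sum_i\varphi_i,\ \operatorname{span}\{\varphi_i:i\in U_k\}\Big).$$
In particular, $e_0=G$, the sequence $e_k$ is nonincreasing, and $e_k\le\sum_iG_i(1-p_i)^{k/2}$.

### 3.3 The Proposed Algorithm

Let $K=2^J$. For $0\le j\le J$, divide $\mathbb Z$ into blocks $I_{j,b}=\{(b-1)2^j+1,\dots,b2^j\}$. Time $t$ lies in block $b_j(t)=\lceil t/2^j\rceil$. We write $\bar v_{j,b}$ for the mean of a sequence $v$ over $I_{j,b}$.

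Take $h\in\Gamma_0(\mathbb R^n)$, weights $\rho_0>0$ and $\rho_1,\dots,\rho_J\ge0$, and inputs $q_1,\dots,q_K\in\mathbb R^n$. The *multiscale update* sets $Z_t=(\tau_t,\zeta_t)=0$ and $v_t=0$ for $t\le0$. For $1\le t\le K$ it defines $Z_t$ and $v_t$ by

$$\sum_{j=0}^J\frac{\rho_j}{2^j}\big(Z_t-\bar Z_{j,b_j(t)-1}\big)=(1,q_t),\qquad v_t=\operatorname{prox}_{\tau_th}(\zeta_t). \tag{5}$$

By induction $\tau_t>0$. Since $Z_t$ depends only on the inputs, any one $v_t$ can be computed by a single proximal call.

For $-1\le j<J$, let $(w^j,\nu^j)$ solve (3) with $k=\lfloor2^j\rfloor$, so that $w^{-1}=0$. Put $w^J=\mathbf 1$ and $\nu^J=0$. For $0\le j\le J$, set
$$\omega^j=\nu^j+\nu^{j-1},\qquad \varepsilon_j=\sqrt2\,e_{\lfloor2^{j-1}\rfloor},\qquad M_j=\frac{42\cdot2^j\varepsilon_j}{R},\qquad \rho_{ij}=\frac{42\cdot2^jR\,\omega_i^j}{\varepsilon_j}.$$

**Algorithm 1: Multiscale splitting for problem (1)**

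Let $u_{i,t}$ denote the output of (5) with $h=f_i^*$, weights $(\rho_{ij})_j$ and inputs $x_1,\dots,x_t$. Write $u_t=(u_{i,t})_{i\le N}$. These vectors are evaluated only on request. Put $a_{j,b}=0$ for $b\le2$. For $t=1,\dots,K$:

1. For each $j$ and $b\ge3$ such that $I_{j,b-1}$ begins at $t$, draw independent uniform times $s\in I_{j,b-2}$ and $s'\in I_{j,b-4}$. They define the anchor $a_{j,b}=2u_s-u_{s'}$.
2. Write $\delta_{j,b}=a_{j,b}-a_{j+1,\lceil b/2\rceil}$. For every $0\le j<J$, each user in $S_t$ returns its component of $\delta_{j,b_j(t)+1}$.
3. The server forms
$$d_t=\sum_{j=0}^{J-1}W_{j,b_j(t)}\cdot\delta_{j,b_j(t)},\qquad W_{j,b}=w^j\Big(\bigcup_{l\in I_{j,b-1}}S_l\Big),$$
where terms with $b\le2$ are zero.
4. The server computes $x_t$ by (5) with $h=f_m$, weights $(M_j)_j$ and inputs $-d_1,\dots,-d_t$.

**Output:** $\hat x=K^{-1}\sum_{t=1}^Kx_t$.

**Remark 1.**

- Moreau's identity gives $\operatorname{prox}_{\tau f_i^*}(\zeta)=\zeta-\tau\operatorname{prox}_{f_i/\tau}(\zeta/\tau)$. Hence step 2 costs at most $4J$ calls per active user. Step 3 uses only components already returned.
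- The method combines dual averaging (Xiao 2010), extrapolation (Chambolle and Pock 2011), nested control variates (Zhou, Xu and Gu 2018), and a pull toward earlier iterates (Allen-Zhu 2018; Carmon et al. 2019). Using the pull and the extrapolation at every scale allows the rules $w^j$ to be biased.

## 4 Main Theory Results

Assumption 2 is in force throughout. All proofs are in the appendices. We first extract from Lemma 1 a direction that is slow to learn.

**Lemma 2 (A slow direction).** For every $K\ge1$ there are an integer $0\le j<K$, a number $s\in(0,G]$, a unit vector $\psi\in\mathbb R^N$ and vectors $\varphi_i\in\mathbb R^N$ with $\|\varphi_i\|\le G_i$, such that
$$\sum_i\varphi_i=s\psi,\qquad (j+1)s\ge\frac{\kappa_K}{\sqrt6},\qquad \mathbb E\operatorname{dist}^2\big(\psi,\operatorname{span}\{\varphi_i:i\in U_j\}\big)\ge\frac14.$$

For these vectors, let $E_k=\operatorname{span}\{\varphi_i:i\in S_k\}$ and $H_t=(\mathbb R^N)^{\otimes t}$, with $H_0=\mathbb R$. For $k\ge0$ define subspaces $L_{k,t}\subseteq H_t$ by

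$$L_{k,0}=\mathbb R,\qquad L_{k,t}=\sum_{l=1}^kE_l\otimes L_{l-1,t-1}. \tag{6}$$

Thus $L_{k,t}$ is spanned by the tensors that can be built in $k$ rounds by attaching at most one available factor per round. Put $\pi(k,t)=\|P_{L_{k,t}}\psi^{\otimes t}\|^2$.

**Lemma 3 (Renewal identity).** Let $\theta_1,\theta_2,\dots$ be i.i.d. with values in $\{1,2,\dots,\infty\}$ and $\mathbb P(\theta_1\le l)=\mathbb E\|P_{E_1+\dots+E_l}\psi\|^2$. Then
$$\mathbb E\,\pi(k,t)=\mathbb P(\theta_1+\dots+\theta_t\le k).$$

No orthogonality among the $\varphi_i$ is needed, which is what lets the next result cover every law.

**Theorem 1 (Lower bound).** For every $K$-round algorithm there is an instance satisfying Assumption 1, in dimension $n\le(Q+1)m^{O(K)}$ and with a $G$-Lipschitz $f_m$, such that

$$\mathbb E\Phi(\hat x)-\Phi^\star\ \ge\ \mathbb Ef_m(\hat x)+\sum_{i=1}^Nf_i(\mathbb E\hat x)-\Phi^\star\ \ge\ \frac{R\,\kappa_K}{750\,K}. \tag{7}$$

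The middle expression is read as $+\infty$ if $\hat x$ is not integrable. The bound holds even if $S_1,\dots,S_K$ are announced in advance.

**Remark 2.** For $g_i=0$, Wang, Cai and Chen call a random tuple $(\hat x_1,\dots,\hat x_m)$ $\epsilon$-optimal in expectation if $\|\mathbb E(\hat x_i-\hat x_j)\|\le\epsilon$ for all $i,j$ and $|\sum_i\mathbb Ef_i(\hat x_i)-\Phi^\star|\le\epsilon$. For such a tuple, $\mathbb Ef_i(\hat x_i)\ge f_i(\mathbb E\hat x_m)-G_i\epsilon$ for $i\le N$. Applying (7) to $\hat x_m$ gives
$$(1+G)\,\epsilon\ge\frac{R\kappa_K}{750K}.$$
So the lower bound holds for their criterion too.

For the upper bound, we measure the variation of a sequence at scale $2^j$ by
$$V_j(v)=\sum_{b\in\mathbb Z}4^{-j}\sum_{t\in I_{j,b}}\ \sum_{s\in I_{j,b-1}}\|v_t-v_s\|^2.$$

**Lemma 4 (Decrease at every scale).** Let $v_t$ follow (5), let $\hat v\in\operatorname{dom}h$, and set $v_t=\hat v$ for $t>K$. Then
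$$\sum_{t=1}^K\big(\langle q_t,\hat v-v_t\rangle+h(v_t)-h(\hat v)\big)\le\frac12\sum_{j=0}^J\rho_j\big(\|\hat v\|^2-V_j(v)\big).$$

**Theorem 2 (Rate).** Let Assumption 1 hold and $K\ge1$. Algorithm 1, run for $2^{\lfloor\log_2K\rfloor}$ rounds, satisfies
$$\mathbb E\Phi(\hat x)-\Phi^\star\le\frac{500R}{K}\sum_{k=0}^{K-1}e_k.$$

**Corollary 1 (Minimax error).** For every $K\ge1$,
$$\frac{R\kappa_K}{750K}\le\mathcal E_K\le1000\Big(1+\ln\frac2{p_{\min}}\Big)\frac{R\kappa_K}{K}.$$

**Corollary 2 (Bounds based on marginals).** Every law satisfies $\mathcal E_K\le\frac{1000R}{K}\sum_iG_i/p_i$. Conversely, for any positive marginals there is a law with those marginals such that, for $K\ge1/p_{\min}$,
$$\mathcal E_K\ge\frac{R}{6000\,(1+\ln(2/p_{\min}))\,K}\sum_i\frac{G_i}{p_i}.$$

## 5 Examples

In this section $G_i=G/N$.

### 5.1 Standard Samplings

**Corollary 3.** Suppose the users form $M$ groups of equal size. Each group participates as a whole with probability $p$, and the participation indicators of distinct groups are nonpositively correlated. Then, for $K\ge1/p$,
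$$\mathcal E_K\asymp\frac{GR}{K}\Big(1+\frac1{p\sqrt M}\Big).$$

The case $M=N$ covers independent sampling and uniform sampling of a fixed size. Its endpoints $p=1$ and $p=1/N$ recover the two known orders in Table 1.

### 5.2 Different Laws with the Same Marginals

**Corollary 4.** Place $N=r^2$ users on an $r\times r$ grid, with $K\ge r\ge4$. Let $\eta=1/(2r-2)$ and $\vartheta=(1-1/r)/(1-\eta)$. Each law below has $p_i=1/r$ and the stated minimax error.

| | Active set | Order of $K\mathcal E_K/(GR)$ |
|---|---|---|
| (a) | a uniform subset of size $r$ | $1$ |
| (b) | one of the $2r$ rows and columns, uniformly | between $1$ and $\log r$ |
| (c) | one of the $r$ rows, uniformly | $\sqrt r$ |
| (d) | with probability $2/r$, an independent sample of rate $1/2$; otherwise nobody | $r$ |
| (e) | with probability $\vartheta$, an independent sample of rate $\eta$; otherwise everybody | $1$ |

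In both (d) and (e), $\mathbb P(i,j\in S_k)=1/(2r)$ for all $i\ne j$.

Bound (2) gives order $r$ in all five cases. Any bound determined by marginal and pairwise probabilities must hold for (d), and so loses a factor of order $\sqrt N$ on (e).

## 6 Conclusions

For Lipschitz users, proximal oracles and a known i.i.d. sampling law, one estimation problem determines the best dimension-free constant in the $O(1/K)$ rate, up to $O(\log(2/p_{\min}))$. We have not closed this logarithmic gap, even for law (b).

The lower bound uses a black-box server function and a dimension exponential in $K$. Unlike S-D-RSM, Algorithm 1 needs the sampling law. We do not bound the cost of solving (3), which can have exponentially many variables.

## Appendices

### • Preliminary Results

**The proof of Lemma 1.** A bound on the objective in (3) bounds $\nu$, and hence bounds $w(U)$ on the finitely many sets of positive probability. So the minimum is attained.

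The constraint is convex in the semidefinite order and holds strictly for large $\nu$. Strong duality, with a multiplier $B\succeq0$, gives
$$e_k^2=\max_{B\succeq0}\ \inf_{\nu\ge0,\ w}\Big\{\sum_i\nu_i(G_i^2-B_{ii})+\mathbb E\,(w(U_k)-\mathbf 1)^\top B\,(w(U_k)-\mathbf 1)\Big\}.$$
The infimum over $\nu$ forces $B_{ii}\le G_i^2$. Write $B$ as the Gram matrix of vectors $\varphi_i$. Minimizing over $w(U)$ separately for each $U$ gives the squared distance in the statement.

This distance equals $\|\sum_i\varphi_i\|$ at $k=0$ and is nonincreasing in $k$. It is at most $\sum_{i\notin U_k}G_i$, so Minkowski's inequality gives the last claim. ∎

### • Lower Bound Analysis

**The proof of Lemma 2.** Choose $k<K$ with $(k+1)e_k=\kappa_K$, and let $(\tilde\varphi_i)$ be a maximizer in Lemma 1. Let $\tilde\varphi=\sum_i\tilde\varphi_i$, which is nonzero since $e_k>0$. Define
$$D_l=\operatorname{dist}\big(\tilde\varphi,\operatorname{span}\{\tilde\varphi_i:i\in U_l\}\big),\qquad s_l=\max\{y:\mathbb P(D_l\ge y)\ge1/2\}.$$
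Choose $j\le k$ maximizing $(j+1)s_j$. Put $s=s_j$ and $h=(j+1)s/(k+1)$. Then $0<s\le\|\tilde\varphi\|\le G$.

For an integer $a\ge1$, let $l=\lfloor k/a\rfloor$. Since $a(l+1)\ge k+1$, we have $s_l\le ah$, and so $\mathbb P(D_l>ah)\le1/2$. The first $k$ rounds contain $a$ disjoint windows of length $l$, and $D_k$ is at most the distance obtained from each window. Hence $\mathbb P(D_k>ah)\le2^{-a}$, and
$$e_k^2=\mathbb ED_k^2\le h^2\sum_{a\ge0}(2a+1)2^{-a}=6h^2.$$
This proves $(j+1)s\ge\kappa_K/\sqrt6$.

Now shrink all vectors along their sum:
$$\psi=\frac{\tilde\varphi}{\|\tilde\varphi\|},\qquad \lambda=\frac{s}{\|\tilde\varphi\|}\le1,\qquad \varphi_i=\tilde\varphi_i-(1-\lambda)\langle\psi,\tilde\varphi_i\rangle\psi.$$
Then $\|\varphi_i\|\le G_i$ and $\sum_i\varphi_i=s\psi$.

On the event $D_j\ge s$, there is a vector $v$ orthogonal to all $\tilde\varphi_i$ with $i\in U_j$, such that $\langle v,\psi\rangle=1$ and $\|v\|\le1/\lambda$. The vector $v'=\psi+\lambda(v-\psi)$ satisfies
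$$\langle v',\psi\rangle=1,\qquad \|v'\|^2\le2,\qquad \langle v',\varphi_i\rangle=\lambda\langle v,\tilde\varphi_i\rangle=0\quad(i\in U_j).$$
So the squared distance in the statement is at least $1/2$ with probability at least $1/2$. ∎

**The proof of Lemma 3.** Set $L_{-1,t}=\{0\}$ and $\pi(-1,t)=0$. The spaces $L_{l,t-1}$ increase with $l$. Let $L'_l$ be the orthogonal complement of $L_{l-1,t-1}$ in $L_{l,t-1}$. Substituting $L_{l,t-1}=L'_0\oplus\dots\oplus L'_l$ into (6) gives
$$L_{k,t}=\bigoplus_{l=0}^{k-1}(E_{l+1}+\dots+E_k)\otimes L'_l.$$
This sum is orthogonal because its second factors are. Therefore
$$\pi(k,t)=\sum_{l=0}^{k-1}\|P_{E_{l+1}+\dots+E_k}\psi\|^2\,\big(\pi(l,t-1)-\pi(l-1,t-1)\big).$$
In each term, the first factor depends on $S_{l+1},\dots,S_k$ and has mean $\mathbb P(\theta_1\le k-l)$. The second depends on $S_1,\dots,S_l$. Taking expectations gives the convolution recursion for the distribution function of $\theta_1+\dots+\theta_t$. Since $\pi(k,0)=1$ for $k\ge0$, induction on $t$ finishes the proof. ∎

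**The proof of Theorem 1.** Take $j,s,\psi,\varphi_i$ from Lemma 2. Set
$$\chi=\frac K{j+1}\ge1,\qquad T_0=\lceil36\chi\rceil,\qquad T=2T_0\le74\chi,\qquad \beta_0=\frac R{\sqrt{2T}}.$$

*Step 1: The second half of the chain is rarely reached.* By Lemma 2, $\mathbb P(\theta_1\ge j+1)\ge1/4$. Let $B$ count the indices $l\le T_0$ with $\theta_l\ge j+1$. For $t\ge T_0$, Lemma 3 and Markov's inequality for $2^{-B}$ give

$$\mathbb E\pi(K,t)\le\mathbb P(B\le\chi)\le2^\chi(7/8)^{T_0}\le2^{-5\chi}\le\frac1{32}, \tag{8}$$

where we used $(7/8)^6\le1/2$.

*Step 2: The instance.* Let $F=\bigoplus_{t=1}^T(H_{t-1}\oplus H_t)$. Write its elements as $x=(y_t,z_t)_{t\le T}$, with $y_t\in H_{t-1}$ and $z_t\in H_t$. Define
$$A_ix=\big((\varphi_i^\top\otimes I)z_t-\langle\varphi_i,\psi\rangle y_t\big)_{t\le T}.$$
Then $A_iA_i^\top=2c_i^2I$, where $c_i^2=(\|\varphi_i\|^2+\langle\varphi_i,\psi\rangle^2)/2\le G_i^2$.

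We work in $\mathbb R^n=F\otimes\mathbb R^D$, with $D=32(Q+1)\dim F$. Since $\dim F\le2TN^T$, the dimension is as claimed. Operators on $F$ act as the identity on $\mathbb R^D$, and we keep the names $y_t,z_t$ for the components. Fix a unit vector $\xi\in\mathbb R^D$ and define
$$C_i=\ker A_i,\qquad f_i(x)=\frac{\|A_ix\|}{\sqrt2}=c_i\operatorname{dist}(x,C_i)\qquad(i\le N),$$
$$C_m=\{x:\ y_1=\beta_0\xi,\ \ y_{t+1}=z_t\ (t<T),\ \ \|x\|\le R\},\qquad f_m=s\operatorname{dist}(\cdot,C_m).$$
The point with $y_t=\beta_0\psi^{\otimes(t-1)}\otimes\xi$ and $z_t=\beta_0\psi^{\otimes t}\otimes\xi$ has norm $R$ and lies in every $C_i$. So Assumption 1 holds with $\Phi^\star=0$.

The algorithm receives the functions $f_i\circ O^\top$, where $O$ is an independent Haar orthogonal matrix. The answer to a call to node $i$ at $(x,\gamma)$ is determined by $(x,\gamma)$ and $OP_{C_i}(O^\top x)$. We treat the output as one extra call to the server.

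*Step 3: Invariant subspaces.* Define subspaces of $F$ by
$$\mathcal M_k^-=\{y_t\in L_{k-1,t-1},\ z_t\in L_{k,t}\ \forall t\},\qquad \mathcal M_k=\{y_t\in L_{k,t-1},\ z_t\in L_{k,t}\ \forall t\}.$$
They increase in the order $\mathcal M_0,\mathcal M_1^-,\mathcal M_1,\mathcal M_2^-,\dots$

Let $i\in S_k$ and $x\in\mathcal M_k^-$. Since $L_{k,t}\subseteq\mathbb R^N\otimes L_{k-1,t-1}$, the component $v_t=(A_ix)_t$ lies in $L_{k-1,t-1}$. Hence
$$A_i^\top A_ix=\big(-\langle\varphi_i,\psi\rangle v_t,\ \varphi_i\otimes v_t\big)_{t\le T}\in\mathcal M_k^-.$$
The projection $P_{C_i}$ equals $I-A_i^\top A_i/(2c_i^2)$, or $I$ if $c_i=0$. It therefore preserves $\mathcal M_k^-\otimes\mathbb R^D+F\otimes\mathcal Y$ for every subspace $\mathcal Y\subseteq\mathbb R^D$.

For the server, let $P$ be the orthogonal projector of $F$ onto $\{y_1=0,\ y_{t+1}=z_t\}$. It sets $y_1$ to zero and averages $y_{t+1}$ with $z_t$, so it preserves $\mathcal M_k$. Let $x^\circ$ have $y_1=\beta_0\xi$ and all other components zero. Then $P_{C_m}x=x^\circ+\lambda(x)Px$ for a scalar $\lambda(x)$. Since $L_{k,0}=\mathbb R$, the map $P_{C_m}$ preserves $\mathcal M_k\otimes\mathbb R^D+F\otimes\mathcal Y$.

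*Step 4: Arbitrary queries.* We reveal $O$ gradually, in the spirit of the block Krylov reduction of Chewi et al. (2023). Fix the schedule and the algorithm's random choices. Let $\mathcal N$ be the span of the vectors $O^\top x$ and $P_{C_i}O^\top x$ from all earlier calls, and reveal $O$ on $\mathcal N$.

Composing $O$ on the right with an orthogonal map that fixes $\mathcal N$ pointwise leaves this history unchanged. So, given the history, $O$ is a uniformly random isometry from $\mathcal N^\perp$ to $(O\mathcal N)^\perp$.

If the next query $x$ has a nonzero component orthogonal to $O\mathcal N$, then $O^\top$ sends this component to a uniform direction in $\mathcal N^\perp$. We may generate that direction by normalizing $P_{\mathcal N^\perp}g$, where $g$ is a fresh standard Gaussian vector. In all cases $O^\top x\in\mathcal N+\mathbb Rg$.

Draw all $Q+1$ Gaussian vectors in advance and view them as $(\dim F)\times D$ matrices. Let $\mathcal Y\subseteq\mathbb R^D$ be the span of all their rows. Each Gaussian vector lies in $F\otimes\mathcal Y$. By rotation invariance,

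$$\mathbb E\|P_{\mathcal Y}\xi\|^2\le\frac{(Q+1)\dim F}{D}=\frac1{32}. \tag{9}$$

Induction over the calls, using Step 3, now shows that
$$x':=P_{C_m}(O^\top\hat x)\in\mathcal M_K\otimes\mathbb R^D+F\otimes\mathcal Y.$$

*Step 5: The error.* The component $z'_t$ of $x'$ is orthogonal to $L_{K,t}^\perp\otimes\mathcal Y^\perp$. Therefore
$$\langle z'_t,\psi^{\otimes t}\otimes\xi\rangle^2\le\|z'_t\|^2\big(\pi(K,t)+\|P_{\mathcal Y}\xi\|^2\big).$$
For $t\ge1$ put $\beta_t=\mathbb E\langle z'_t,\psi^{\otimes t}\otimes\xi\rangle$. By Cauchy–Schwarz, (8) and (9), we have $\beta_t^2\le\mathbb E\|z'_t\|^2/16$ for $t>T_0$. Since $\|x'\|\le R$, some $t^*\in(T_0,T]$ satisfies
$$\beta_{t^*}^2\le\frac{R^2}{16T_0}=\frac{\beta_0^2}4.$$

Consider the seminorm
$$\Lambda(x)=\frac1{\sqrt2}\Big\|\sum_iA_ix\Big\|=\frac s{\sqrt2}\big\|\big((\psi^\top\otimes I)z_t-y_t\big)_t\big\|.$$
It is $s$-Lipschitz, and $\Lambda\le\sum_{i\le N}f_i$. We have $\mathbb Ex'\in C_m$. Testing the $t$-th component against $\psi^{\otimes(t-1)}\otimes\xi$ gives
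$$\Lambda(\mathbb Ex')\ge\frac s{\sqrt2}\Big(\sum_{t=1}^T(\beta_t-\beta_{t-1})^2\Big)^{1/2}\ge\frac{s\,|\beta_0-\beta_{t^*}|}{\sqrt{2T}}\ge\frac{sR}{4T}\ge\frac{R\kappa_K}{296\sqrt6\,K}.$$

For fixed $O$, the middle expression in (7) is infinite or at least
$$s\,\mathbb E\big[\|O^\top\hat x-x'\|\,\big|\,O\big]+\Lambda\big(\mathbb E[O^\top\hat x\mid O]\big)\ge\Lambda\big(\mathbb E[x'\mid O]\big).$$
By Jensen's inequality, the mean of the right side is at least $\Lambda(\mathbb Ex')$. Since $296\sqrt6<750$, some $O$ gives the second inequality in (7). The first is Jensen's inequality again. ∎

### • Complexity Analysis of Algorithm 1

**The proof of Lemma 4.** For $s\le K$ and $v\in\operatorname{dom}h$, let
$$\ell_s(v)=\langle\zeta_s,v\rangle-\tau_sh(v)-\tfrac12\|v\|^2.$$
Put $\Psi_s=\ell_s(v_s)$ for $s\ge1$ and $\Psi_s=0$ for $s\le0$. Then
$$\ell_s(v)\le\Psi_s-\tfrac12\|v-v_s\|^2,$$
by strong concavity when $s\ge1$, and with equality when $s\le0$. Recursion (5) gives
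$$\langle q_t,v\rangle-h(v)=\sum_j\frac{\rho_j}{4^j}\sum_{s\in I_{j,b_j(t)-1}}\big(\ell_t(v)-\ell_s(v)\big).$$

Let $B_j=K/2^j$. Write $V_j(v)=V_j'+V_j''$, where $V_j'$ collects the terms with $b\le B_j$ and $V_j''$ is the term with $b=B_j+1$. Take $v=v_t$ above and sum over $t$. The block means of $\Psi$ telescope, so
$$\sum_t\big(\langle q_t,v_t\rangle-h(v_t)\big)\ge\sum_j\rho_j\big(\bar\Psi_{j,B_j}+\tfrac12V_j'\big).$$
Taking $v=\hat v$ instead gives
$$\sum_t\big(\langle q_t,\hat v\rangle-h(\hat v)\big)=\sum_j\rho_j\big(\bar\ell_{j,B_j}(\hat v)+\tfrac12\|\hat v\|^2\big)\le\sum_j\rho_j\big(\bar\Psi_{j,B_j}-\tfrac12V_j''+\tfrac12\|\hat v\|^2\big).$$
Subtracting proves the lemma. ∎

**The proof of Theorem 2.** First let $K=2^J$. Choose $\hat u_i\in\partial f_i(\hat x)$, so $\|\hat u_i\|\le G_i$. For $t>K$ set $x_t=x^\star$ and $u_{i,t}=\hat u_i$. All random variables below take finitely many values. Sums over $t$ run from $1$ to $K$.

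*Step 1: Reduction to an estimation error.* We have
$$Kf_i(\hat x)=\sum_t\big(\langle x_t,\hat u_i\rangle-f_i^*(\hat u_i)\big),\qquad f_i(x^\star)\ge\langle x^\star,u_{i,t}\rangle-f_i^*(u_{i,t}),$$
and $Kf_m(\hat x)\le\sum_tf_m(x_t)$. Applying Lemma 4 to every node and adding yields

$$K\big(\Phi(\hat x)-\Phi^\star\big)\le\mathcal C+\frac12\sum_j\Big[M_j\big(R^2-V_j(x)\big)+\sum_i\rho_{ij}\big(G_i^2-V_j(u_i)\big)\Big], \tag{10}$$

where $\mathcal C=\sum_t\langle x_t-x^\star,\mathbf 1\cdot u_t-d_t\rangle$. We show that the variation terms absorb $\mathbb E\mathcal C$. Put
$$X_j=\mathbb EV_j(x),\qquad Y_j=\mathbb E\sum_i\omega^j_iV_j(u_i).$$

Let $\bar w^j$ be the mean of the rule $w^j$, so $\bar w^{-1}=0$ and $\bar w^J=\mathbf 1$. Let $c^j=\bar w^j-\bar w^{j-1}$. By (4) and Jensen's inequality,

$$\|c^j\cdot\delta\|\le\|\delta\|_{\nu^j}+\|\delta\|_{\nu^{j-1}}\le\sqrt2\,\|\delta\|_{\omega^j}\quad\text{for all }\delta. \tag{11}$$

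Since $\sum_jc^j=\mathbf 1$ and $a_{J,1}=0$, summation by parts in $j$ gives

$$\mathbf 1\cdot u_t-d_t=\sum_{j=0}^Jc^j\cdot\big(u_t-a_{j,b_j(t)}\big)+\sum_{j=0}^{J-1}\big(\bar w^j-W_{j,b_j(t)}\big)\cdot\delta_{j,b_j(t)}. \tag{12}$$

*Step 2: The first sum in (12).* Fix $j$ and omit it from block subscripts. Let $\sigma_b^2(v)$ be the variance of a sequence $v$ within block $b$. Then $V_j(v)=\sum_b\|\bar v_b-\bar v_{b-1}\|^2+2\sum_b\sigma_b^2(v)$, so

$$\sum_b\sigma_b^2(v)\le\tfrac12V_j(v),\qquad \sum_b\|\bar v_b-\bar v_{b-2}\|^2\le4V_j(v). \tag{13}$$

Put $\Delta_b=\bar u_b-\bar u_{b-2}$ and $a_b^\circ=2\bar u_{b-2}-\bar u_{b-4}$. For $t\in I_b$,

$$u_t-a_b=(u_t-\bar u_b)+(\Delta_b-\Delta_{b-2})+(a_b^\circ-a_b). \tag{14}$$

We bound the contribution of each piece to $\mathbb E\mathcal C$ using (11), (13) and Cauchy–Schwarz.

- The first piece sums to zero on each block, so $x_t-x^\star$ can be replaced by $x_t-\bar x_b$. Its contribution is at most $2^j\sqrt{X_jY_j/2}$.
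- For the second piece, $\Delta_b=0$ when $b\le0$, and $\bar x_b=x^\star$ when $b>B_j$. Hence
$$\sum_{b=1}^{B_j}\langle\bar x_b-x^\star,c^j\cdot(\Delta_b-\Delta_{b-2})\rangle=\sum_{b=1}^{B_j}\langle\bar x_b-\bar x_{b+2},c^j\cdot\Delta_b\rangle.$$
Its contribution is at most $4\sqrt2\cdot2^j\sqrt{X_jY_j}$.
- The third piece has mean zero given the history through block $b-2$. In expectation, $x^\star$ can therefore be replaced by $\bar x_{b-2}$. The $i$-th component of this piece has conditional variance $4\sigma_{b-2}^2(u_i)+\sigma_{b-4}^2(u_i)$, so $\sum_{b\le B_j}\mathbb E\|a_b^\circ-a_b\|_{\omega^j}^2\le\frac52Y_j$. Its contribution is at most $2\sqrt5\cdot2^j\sqrt{X_jY_j}$.

The three contributions total at most $11\cdot2^j\sqrt{X_jY_j}$. Minkowski's inequality applied to (14) also gives

$$\Big(\sum_t\mathbb E\|u_t-a_{j,b_j(t)}\|_{\omega^j}^2\Big)^{1/2}\le\Big(\sqrt{\tfrac12}+4+\sqrt{\tfrac52}\Big)\sqrt{2^jY_j}\le6.3\sqrt{2^jY_j}. \tag{15}$$

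*Step 3: The second sum in (12).* The vector $W_{j,b}$ depends only on the active sets in block $b-1$. Both $\delta_{j,b}$ and $\bar x_{j,b-2}$ are fixed before these sets are drawn. Thus $(\bar w^j-W_{j,b})\cdot\delta_{j,b}$ has conditional mean zero. By (4), its conditional second moment is at most $\|\delta_{j,b}\|_{\nu^j}^2$.

Now write $\delta_{j,b_j(t)}=(u_t-a_{j+1,b_{j+1}(t)})-(u_t-a_{j,b_j(t)})$. Since $\nu^j\le\omega^j$ and $\nu^j\le\omega^{j+1}$, inequality (15) gives
$$\Big(\sum_t\mathbb E\|\delta_{j,b_j(t)}\|_{\nu^j}^2\Big)^{1/2}\le6.3\Big(\sqrt{2^jY_j}+\sqrt{2^{j+1}Y_{j+1}}\Big).$$
Replace $x^\star$ by $\bar x_{j,b-2}$ as before and use (13). The contribution of level $j$ is at most $2^j\sqrt{X_j}\,\big(13\sqrt{Y_j}+18\sqrt{Y_{j+1}}\big)$.

*Step 4: Conclusion.* The $\varepsilon_j$ are nonincreasing and $\sum_i\omega_i^jG_i^2\le\varepsilon_j^2$. In particular, $Y_j=0$ whenever $\varepsilon_j=0$. Steps 2–3 and the arithmetic–geometric mean inequality give
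$$\mathbb E\mathcal C\le24\sum_{j\le J}2^j\sqrt{X_jY_j}+18\sum_{j<J}2^j\sqrt{X_jY_{j+1}}\le21\sum_{j\le J}2^j\Big(\frac{\varepsilon_jX_j}R+\frac{RY_j}{\varepsilon_j}\Big).$$
By the choice of $M_j$ and $\rho_{ij}$, the right side cancels the expected variation terms in (10). Hence
$$K\,\mathbb E\big(\Phi(\hat x)-\Phi^\star\big)\le42R\sum_{j=0}^J2^j\varepsilon_j\le168\sqrt2\,R\sum_{0\le k\le K/2}e_k.$$
The last step uses $2^je_{2^{j-1}}\le4\sum_{2^{j-2}<k\le2^{j-1}}e_k$ for $j\ge1$. Rounding a general $K$ down to a power of two costs at most a factor $2$, and $336\sqrt2<500$. ∎

### • Analysis of the Consequences

**The proof of Corollary 1.** The lower bound is Theorem 1. Write $p=p_{\min}$ and $k_0=\lceil(2/p)\ln(2/p)\rceil\le(2/p)^2$. The terms of $\sum_{k<K}e_k$ with $k<k_0$ total at most $\kappa_K(1+\ln k_0)$. By Lemma 1 and $\sum_{k\ge0}(1-p)^{k/2}\le2/p$, the remaining terms total at most
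$$\frac{2G}p\exp(-pk_0/2)\le G\le\kappa_K.$$
Therefore

$$\sum_{k<K}e_k\le2\big(1+\ln(2/p)\big)\kappa_K, \tag{16}$$

and Theorem 2 applies. ∎

**The proof of Corollary 2.** Lemma 1 gives $\sum_ke_k\le2\sum_iG_i/p_i$, so the first claim follows from Theorem 2.

For the converse, let $S_k=\{i:\upsilon_k\le p_i\}$, with $\upsilon_k$ i.i.d. uniform on $[0,1]$. The set $\mathcal A_k=\{i:p_i\le1/(k+1)\}$ is disjoint from $U_k$ with probability at least $(1-\frac1{k+1})^k\ge1/4$. In Lemma 1, take $\varphi_i=G_iv$ on $\mathcal A_k$ for one unit vector $v$, and $\varphi_i=0$ elsewhere. This gives $e_k\ge\frac12\sum_{i\in\mathcal A_k}G_i$.

User $i$ belongs to $\mathcal A_k$ for $\lfloor1/p_i\rfloor\ge1/(2p_i)$ values of $k<K$. Hence $\sum_{k<K}e_k\ge\frac14\sum_iG_i/p_i$. Now apply (16) and Theorem 1. ∎

**The proof of Corollary 3.** For $k\ge1$, let $q=1-(1-p)^k$, and take $w_i(U)=1/q$ for $i\in U$. This rule is unbiased. Two distinct groups are both missed with probability at most $(1-p)^{2k}$. So the covariance matrix $\Sigma$ of the $M$ group weights has nonpositive off-diagonal entries and diagonal entries $(1-q)/q$. For every $v$, with $|v|$ taken entrywise,
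$$v^\top\Sigma v\le v^\top\Sigma v+|v|^\top\Sigma|v|\le\frac{2(1-q)}q\|v\|^2.$$
Thus $\nu_i=2N(1-q)/(Mq)$ is feasible in (3), and
$$e_k^2\le\frac{2G^2}{M(\exp(pk)-1)}.$$
Since $\int_0^\infty(\exp(x)-1)^{-1/2}dx<\infty$, we obtain $\sum_ke_k=O\big(G+G/(p\sqrt M)\big)$.

For the lower bound, give the groups orthonormal vectors, and let $\varphi_i$ be $G_i$ times the vector of its group. Then $e_k^2\ge G^2(1-p)^k/M$. Taking $k=\lfloor1/p\rfloor-1$, and also using $e_0=G$, gives $\kappa_K=\Omega\big(G+G/(p\sqrt M)\big)$. Theorems 1 and 2 finish the proof. ∎

**The proof of Corollary 4.** Cases (a) and (c) are Corollary 3 with $M=r^2$ and $M=r$.

For (b), suppose the first $k$ draws consist of $a$ rows and $b=k-a$ columns. Let $\alpha\in\mathbb R^r$ be $r/a$ times the vector of row counts, with $\alpha=0$ if $a=0$. Define $\beta$ in the same way for columns. The rule
$$w_{(x,y)}=1-(1-\alpha_x)(1-\beta_y)$$
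vanishes on users that have not been seen.

Given $a$, the vectors $\alpha$ and $\beta$ are independent, and
$$\mathbb E\big[(\mathbf 1-\alpha)(\mathbf 1-\alpha)^\top\,\big|\,a\big]\preceq\frac r{\max(a,1)}I\preceq\frac{2r}{a+1}I.$$
The same bound holds for $\beta$ with $b$ in place of $a$. Moreover,
$$\mathbb E\frac1{(a+1)(b+1)}=\frac{2^{-k}}{(k+1)(k+2)}\sum_{a=0}^k\binom{k+2}{a+1}\le\frac4{(k+1)^2}.$$
So $\nu_i=16r^2/(k+1)^2$ is feasible in (3), and $e_k\le4G/(k+1)$. Hence $G\le\kappa_K\le4G$, and Corollary 1 applies.

For (d), take $k=\lfloor r/2\rfloor$. Then $U_k$ is empty with probability at least $(1-2/r)^{r/2}\ge1/4$. Thus $e_k\ge G/2$ and $\kappa_K\ge Gr/4$. Corollary 2 gives the matching upper bound.

For (e), the active set can be coupled to contain an independent sample of rate $\eta\ge1/(2r)$. By Lemma 1, enlarging the active sets cannot increase $e_k$. The proof of Corollary 3 therefore gives $\sum_ke_k=O(G)$, while $\kappa_K\ge G$.

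Finally, in (e) the marginal probability is $1-\vartheta(1-\eta)=1/r$ and the pairwise probability is $1-\vartheta(1-\eta^2)=1/(2r)$. In (d) they are $\frac2r\cdot\frac12$ and $\frac2r\cdot\frac14$, which are the same values. ∎
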